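# Sharp Limits on Stepsize Growth in Nonmonotone Gradient Methods for Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected gradient method for convex multiobjective problems with Lipschitz gradients when each backtracking search starts at $\rho>1$ times the previous stepsize, with no upper cap. Let $\sigma$ be the sufficient decrease parameter and $\eta$ the Zhang–Hager memory parameter. For one objective, or for several objectives sharing one nonmonotone slack, a dimension-free $O(1/k)$ rate in terms of the initial distance and gap holds if and only if $\rho-1\le 2\bar\sigma\rho(1-\rho\eta)$. Here $\bar\sigma=\sigma$ for unconstrained problems and $\bar\sigma=\min\{\sigma,1/2\}$ for constrained ones. Beyond this threshold, the worst case is polynomially slower. For the usual componentwise averaging rule with $m\ge2$ objectives, the threshold disappears. For all $\rho>1$ and $\eta\in(0,1)$, the iterates can fail to converge in the plane, and in high dimension the last iterate can have a gap of order $k^{-1/(1+(m-1)\alpha)}$, where $\alpha=\log\rho/\log(1/\eta)$. This exponent is exact when the objectives have a common minimizer and $\rho$ is below an explicit bound.

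**Keywords.** Backtracking; Gradient method; Multiobjective optimization; Nonmonotone line search; Worst-case complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f_1,\dots,f_m$ be convex functions with Lipschitz gradients. We are concerned with the problem

$$\min_{x\in C}F(x),\qquad F=(f_1,\dots,f_m)^T. \tag{1.1}$$

Gradient methods for (1.1) move along a common descent direction $v_k$ and find the stepsize by backtracking [1, 2]. To admit longer steps, Zhang and Hager [3] proposed comparing the trial value with an average $C_k$ of earlier values, governed by a memory parameter $\eta$. Multiobjective versions take this average componentwise [4, 5]. Zhao, Yao and Yao [6] combined it with the quadratic upper model of Fliege, Vaz and Vicente [7], obtaining the test

$$F(x_k+tv_k)\preceq C_k+tJF(x_k)v_k+(1-\sigma)t\|v_k\|^2\mathbf 1. \tag{1.2}$$

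Their parameter $\gamma\in(0,1)$ equals $2(1-\sigma)$; here we allow every $\sigma\in(0,1)$. For one unconstrained objective, (1.2) is the Armijo test with constant $\sigma$ and reference value $C_k$.

It is proved in [6] that the iterates converge to a weak Pareto optimal point if some feasible value lies below every $C_k$. A linear rate is also stated there, under the condition $\langle\nabla f_i(x_k),v_k\rangle\le-c\|\nabla f_i(x_k)\|$. That condition forces $\|v_k\|\ge c$, so it cannot hold along an infinite run with $C_k$ bounded below. Moreover, each search in [6] starts at $t=1$, so the memory never yields a longer step than this.

A standard way to remove such a cap is to start the search at $\rho t_{k-1}$ with $\rho>1$; see, e.g., [8, 9]. When $\eta=0$ and $\sigma\ge1/2$, this is harmless, because the distance to a solution decreases whatever the stepsizes are. This fact underlies the distance-based estimate of Nesterov [8]. Rates for monotone multiobjective methods are given in [7, 10] and, with adaptive backtracking, in [11]. For other values of $\sigma$ and $\eta$, the guarantees that we know of rely on a cap [4, 6, 12] or on a bounded initial level set [9, 13]. Bolte and Pauwels [14] showed that exact line search, which is also uncapped, can produce a nonconvergent sequence on a convex function.

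This paper determines how much growth is admissible. Put $\bar\sigma=\sigma$ for unconstrained problems and $\bar\sigma=\min\{\sigma,1/2\}$ for constrained ones. The decisive condition is

$$\rho-1\le 2\bar\sigma\rho(1-\rho\eta). \tag{1.3}$$

1. We give a *common slack rule*, which agrees with the Zhang–Hager rule when $m=1$ or $\eta=0$. Under (1.3), it has a dimension-free $O(1/k)$ rate for every $m$. If the feasibility assumption of [6] also holds, the iterates converge weakly (Theorem 4.1).

2. If (1.3) fails, then already for $m=1$ the iterates can be unbounded in $\ell^2$, and the dimension-free rate is polynomially worse than $1/k$ (Theorem 4.2). In particular, classical Armijo backtracking with stepsize doubling keeps this rate exactly when $\sigma\ge1/4$. For the customary value $\sigma=10^{-4}$, its worst-case iteration count for accuracy $\varepsilon$ is at least of order $\varepsilon^{-2300}$.

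3. For the componentwise rule of [4, 5, 6] with $m\ge2$ and $\eta>0$, no $\rho>1$ is admissible. The iterates can oscillate on a planar problem with compact level sets (Theorem 4.3). The dimension-free last-iterate rate is no better than $k^{-p_m}$, where
$$p_m=\frac1{1+(m-1)\alpha},\qquad \alpha=\frac{\log\rho}{\log(1/\eta)}. \tag{1.4}$$
A matching upper bound holds when the objectives have a common minimizer and $\rho$ is below an explicit bound (Theorem 4.4).

All lower bounds concern the actual backtracking algorithm, which takes the first trial stepsize that passes the test.

Section 2 fixes notation and recalls an interpolation theorem. Section 3 states the algorithm and derives an energy inequality. The main results are proved in Section 4, and Section 5 lists some remaining questions.

## 2. Notations and Preliminary Results

For $a,b\in\mathbb R^m$, the relations $a\preceq b$ and $a\prec b$ are understood componentwise, and $\mathbf 1=(1,\dots,1)^T$. We write $s_+=\max\{s,0\}$, and $e_0,e_1,\dots$ denote coordinate vectors. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Throughout, each $f_i:\mathcal H\to\mathbb R$ is convex and $L$-smooth, and $JF(x)d=(\langle\nabla f_i(x),d\rangle)_{i=1}^m$.

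**Definition 2.1.** A point $x\in C$ is *weak Pareto optimal* if no $z\in C$ satisfies $F(z)\prec F(x)$.

Equivalently, the *gap* $\min_i(f_i(x)-f_i(z))$ is nonpositive for every $z\in C$. Following [10], we state rates in terms of this gap. A rate is called *dimension-free* if its constant depends only on the parameters of the algorithm and on $m$, $L$, $\|x_0-z\|$ and $F(x_0)-F(z)$.

The next result is due to Taylor, Hendrickx and Glineur [15] for finite families in $\mathbb R^n$, and to Azagra and Mudarra [16] in general.

**Lemma 2.1.** *Let $(x_j,u_j,g_j)\in\mathcal H\times\mathbb R\times\mathcal H$ be any family of triples such that*

$$E_{jl}:=u_l-u_j-\langle g_j,x_l-x_j\rangle\ge\frac1{2L}\|g_j-g_l\|^2\quad\text{for all }j,l.$$

*Then there is a convex $L$-smooth function $f$ on $\mathcal H$ with $f(x_j)=u_j$ and $\nabla f(x_j)=g_j$ for all $j$.*

We shall also use the fact that a nonnegative differentiable function has zero gradient wherever it vanishes.

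## 3. The Algorithm and Properties

Since $x_k+tv_k$ can be infeasible for $t>1$, we place the stepsize inside the subproblem.

**Algorithm 3.1.**

**Step 1.** Choose $\sigma,\beta\in(0,1)$, $\eta\in[0,1)$, $\rho>1$, $\bar t>0$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$, $t_{-1}=\bar t/\rho$ and $k=0$.

**Step 2.** For $t>0$, let

$$x_k(t)=\operatorname*{argmin}_{y\in C}\Big\{\max_i\langle\nabla f_i(x_k),y-x_k\rangle+\frac1{2t}\|y-x_k\|^2\Big\}. \tag{3.1}$$

**Step 3.** Let $t_k$ be the largest of the trial stepsizes $t=\rho t_{k-1}\beta^j$, $j=0,1,\dots$, for which $y=x_k(t)$ satisfies

$$F(y)\preceq C_k+JF(x_k)(y-x_k)+\frac{1-\sigma}{t}\|y-x_k\|^2\mathbf 1. \tag{3.2}$$

Put $x_{k+1}=x_k(t_k)$.

**Step 4.** Put $Q_{k+1}=\eta Q_k+1$, $\omega_k=\eta Q_k/Q_{k+1}$ and $\Delta_k=\min_i(C_k^i-f_i(x_{k+1}))$. Update the reference vector by one of the following rules, fixed in advance:

$$C_{k+1}=F(x_{k+1})+\omega_k\big(C_k-F(x_{k+1})\big)\qquad\text{(componentwise rule)},$$

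$$C_{k+1}=F(x_{k+1})+\omega_k\Delta_k\mathbf 1\qquad\text{(common slack rule)}.$$

Increase $k$ by one and return to Step 2.

If $C=\mathcal H$, then $x_k(t)=x_k+tv_k$ with the steepest descent direction $v_k$, and (3.2) is (1.2). The componentwise rule is the update of [6] with $\eta_k\equiv\eta$. The two rules coincide if $\eta=0$, if $m=1$, or if all objectives are equal.

The weights $\omega_k=1-1/Q_{k+1}$ are nondecreasing, start at $\omega_0=\eta/(1+\eta)$ and tend to $\eta$. Since $1\le Q_k\le1/(1-\eta)$,

$$\omega_k\cdots\omega_{k+n-1}=\eta^nQ_k/Q_{k+n}\ge(1-\eta)\eta^n. \tag{3.3}$$

We call $S_k=C_k-F(x_k)$ the *slack*. Under the componentwise rule,

$$S_{k+1}=\omega_k\big(S_k+F(x_k)-F(x_{k+1})\big). \tag{3.4}$$

The test (3.2) says that, for every $i$,

$$B^i:=f_i(y)-f_i(x_k)-\langle\nabla f_i(x_k),y-x_k\rangle\le S_k^i+\frac{1-\sigma}t\|y-x_k\|^2. \tag{3.5}$$

**Lemma 3.1.** *Under either rule, Algorithm 3.1 is well defined and $t_k\ge t_{\min}:=\min\{\bar t,2\beta(1-\sigma)/L\}$. Moreover, $S_k\succeq0$, $\Delta_k\ge0$ and $C_k-C_{k+1}\succeq(1-\eta)\Delta_k\mathbf 1$. For every $z\in C$,*

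$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2t_k\min_i\big(f_i(x_k)-f_i(z)\big)+t_k\Delta_k/\bar\sigma. \tag{3.6}$$

*Proof.* Suppose that $S_k\succeq0$, as is the case for $k=0$. By the descent lemma, (3.5) holds whenever $Lt\le2(1-\sigma)$. Thus the search terminates, and the bound on $t_k$ follows by induction.

Put $\ell(y)=\max_i\langle\nabla f_i(x_k),y-x_k\rangle$ and $b=\|x_{k+1}-x_k\|^2/t_k$. Strong convexity of the subproblem (3.1) gives

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2t_k\ell(z)-t_k\big(2\ell(x_{k+1})+b\big).$$

Taking $z=x_k$ shows that $a:=-\ell(x_{k+1})-b\ge0$. If $C=\mathcal H$, then $a=0$, because $s=1$ minimizes $s\ell(x_{k+1})+s^2b/2$ over $s\ge0$.

The test (3.2) gives $\Delta_k\ge a+\sigma b\ge0$. Hence $-(2\ell(x_{k+1})+b)=2a+b\le\Delta_k/\bar\sigma$. Convexity gives $\ell(z)\le-\min_i(f_i(x_k)-f_i(z))$, and (3.6) follows. Finally, both rules yield $S_{k+1}\succeq0$ and $C_k-C_{k+1}\succeq(1-\omega_k)\Delta_k\mathbf 1$. □

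Define $A_0=\bar t/(\rho-1)$ and $A_{k+1}=A_k+t_k$. The inequality $t_k\le(\rho-1)A_k$ holds for $k=0$ and is equivalent to $\rho t_k\le(\rho-1)A_{k+1}$. Since $t_{k+1}\le\rho t_k$, induction gives

$$t_k\le(\rho-1)A_k,\qquad \rho t_k\le(\rho-1)A_{k+1},\qquad A_{k+1}\le\rho A_k. \tag{3.7}$$

For $\lambda\ge0$, put

$$\kappa(\lambda)=\frac{(\rho-1)(1+2\bar\sigma\rho\lambda)}{2\bar\sigma\rho(1-\eta)}.$$

Condition (1.3) is equivalent to $\kappa(\eta)\le1$. The next proposition adds a memory term to the classical energy of the gradient method.

**Proposition 3.1.** *Let $z\in C$ and $w\succeq F(z)$. Put*

$$\psi_k=\min_i(C_k^i-w_i),\qquad\phi_k=\min_i(f_i(x_k)-w_i),\qquad\delta_k=\psi_k-\psi_{k+1},\qquad\delta_{-1}=0,$$

$$V_k=\|x_k-z\|^2+2A_k\psi_k+\frac{2\lambda\rho}{1-\eta}\,t_{k-1}\delta_{k-1}.$$

*Then $\delta_k\ge(1-\eta)\Delta_k\ge0$. If*

$$\psi_k-\phi_k\le\frac{\lambda}{1-\eta}\delta_{k-1}+\chi_k\psi_k \tag{3.8}$$

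*for some number $\chi_k$, then*

$$V_{k+1}\le V_k+2t_k\chi_k\psi_k+2(\kappa(\lambda)-1)A_{k+1}\delta_k. \tag{3.9}$$

*Proof.* The bound on $\delta_k$ follows from Lemma 3.1. Add (3.6) to the identity

$$2A_{k+1}\psi_{k+1}=2A_k\psi_k+2t_k\psi_k-2A_{k+1}\delta_k.$$

This gives

$$V_{k+1}\le\|x_k-z\|^2+2A_k\psi_k+2t_k(\psi_k-\phi_k)+\Big(\frac{1+2\bar\sigma\rho\lambda}{\bar\sigma(1-\eta)}\,t_k-2A_{k+1}\Big)\delta_k.$$

Now apply (3.8), the bound $t_k\le\rho t_{k-1}$, and the second inequality in (3.7). □

## 4. Convergence Analysis

### 4.1. The common slack rule

For convergence of the iterates, we use the assumption of [4, 6]:

**(A1)** The set $T=\{z\in C:F(z)\preceq C_k\text{ for all }k\}$ is nonempty.

**Theorem 4.1.** *Run Algorithm 3.1 with the common slack rule, and put $p_*=1/\big(1+\rho(\kappa(\eta)-1)_+\big)$.*

*(i) Let $z\in C$ satisfy $F(z)\preceq F(x_0)$, and put $\psi_0=\min_i(f_i(x_0)-f_i(z))$. Then, for $k\ge1$ and with the convention $0^0=1$,*

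$$\min_i\big(f_i(x_k)-f_i(z)\big)\le\min_i\big(C_k^i-f_i(z)\big)\le\psi_0^{1-p_*}\left(\frac{\|x_0-z\|^2+2A_0\psi_0}{2kt_{\min}}\right)^{p_*}.$$

*In particular, the rate is $O(1/k)$ under (1.3).*

*(ii) If (1.3) and (A1) hold, then $\{x_k\}$ converges weakly to a weak Pareto optimal point.*

*Proof.* Under this rule, $\psi_0=\phi_0$ and, for $k\ge1$,

$$\psi_k-\phi_k=\omega_{k-1}\Delta_{k-1}\le\frac\eta{1-\eta}\delta_{k-1}.$$

Thus (3.9) holds with $\lambda=\eta$ and $\chi_k=0$.

(i) Take $w=F(z)$. We may assume that $\psi_k>0$, so that $\psi_j>0$ and $V_j\ge2A_j\psi_j$ for $j\le k$. By (3.7), for $j<k$,

$$2A_{j+1}\delta_j\le2\rho A_j\psi_j\Big(1-\frac{\psi_{j+1}}{\psi_j}\Big)\le\rho V_j\log\frac{\psi_j}{\psi_{j+1}}.$$

Therefore $V_{j+1}\le V_j(\psi_j/\psi_{j+1})^{1/p_*-1}$. Multiplying these inequalities gives $2A_k\psi_k\le V_0(\psi_0/\psi_k)^{1/p_*-1}$. Since $A_k\ge kt_{\min}$, the estimate follows.

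(ii) We use Opial's argument [17]. By (A1), $C_k$ decreases to some $w\in\mathbb R^m$, and $T=\{z\in C:F(z)\preceq w\}$. For this $w$ and every $z\in T$, we have $V_k=\|x_k-z\|^2+W_k$, where $W_k\ge0$ does not depend on $z$. By (3.9), $V_k$ is nonincreasing. Hence $V_k$ converges and $\{x_k\}$ is bounded.

Every weak cluster point lies in $T$, since $F(x_k)\preceq C_k$ and each $f_i$ is weakly lower semicontinuous. If $z,z'$ are two such points, then $\|x_k-z\|^2-\|x_k-z'\|^2$ converges. So does $\langle x_k,z-z'\rangle$, which forces $z=z'$. Thus $x_k$ converges weakly to some $x^*\in T$.

If $F(z)\prec F(x^*)$ for some $z\in C$, then $\min_i(C_k^i-f_i(z))$ is bounded below by a positive number. This contradicts (i). □

### 4.2. Sharpness of the threshold

In all the examples below we take $\bar t=1$; the general case follows by dividing $F$ by $\bar t$. Constants may depend on the parameters of the algorithm.

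The lower bounds on rates have two parts. First, growing steps carry the iterate far from the minimizer. Then the line search is forced to take short steps for a long time. The following lemma supplies the second part.

**Lemma 4.1.** *Let $\Lambda,\zeta>0$. There are constants $L_0,c_0,\tau_0>0$ such that the following holds for all $u>0$ and $\tau\ge\tau_0$, with $D=\lceil c_0\tau\rceil$. There are a convex $L_0$-smooth function $\Phi\ge0$ on $\mathbb R^{D+3}$ and points $y_0,\dots,y_D$ with nonnegative coordinates such that*

$$\Phi(0)=0,\qquad\Phi(y_0)=u,\qquad\Phi(y_j)\ge u/2,\qquad\|y_0\|^2\le\zeta\tau u.$$

*Furthermore, suppose that $C=C'\times\mathbb R^{D+3}$ and $f_i(x',y)=\Phi(y)+\Psi_i(x',y)$, where each $\Psi_i\ge0$ is smooth, convex and zero at every $(0,y_j)$. If Algorithm 3.1 with the componentwise rule reaches $x_K=(0,y_0)$ with $\rho t_{K-1}=\tau$ and $S_K^1\le\Lambda u$, then $x_{K+j}=(0,y_j)$ for $0\le j\le D$.*

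*Proof.* Put

$$c_0=\frac\zeta{64},\qquad\epsilon=\sqrt{\frac{16u}{\zeta\tau}},\qquad\vartheta=\sqrt{\frac{1+\eta}2},\qquad T_j=1+\sqrt\tau\,\vartheta^j,$$

and define $\nu>0$ by $1+2\nu^2/\beta^2=1/\sigma$. Note that $\vartheta T_j\le T_{j+1}\le T_j$.

Set $s_{-1}=\tau/\rho$, and let $s_j$ be the largest of the numbers $\rho s_{j-1}\beta^l$, $l\ge0$, that does not exceed $T_j$. For large $\tau$ we have $\tau\ge T_0$, and induction gives $\beta T_j<s_j\le T_j$. Define

$$u_j=u-\epsilon^2\sum_{0\le l<j}s_l,\qquad p_j=\nu\epsilon T_je_{j+1},\qquad y_j=\frac{u+u_j}\epsilon e_0+p_j\qquad(0\le j\le D+1),$$

$$g_j=\frac{y_j-y_{j+1}}{s_j}=\epsilon e_0+\frac{p_j-p_{j+1}}{s_j}\qquad(0\le j\le D).$$

Then $\|g_j-\epsilon e_0\|^2\le2\nu^2\epsilon^2/\beta^2$ and $\|g_j\|^2\le\epsilon^2/\sigma$. If $\tau_0$ is large enough, independently of $u$, then

$$\sum_{0\le l<D}s_l\le D+\frac{\sqrt\tau}{1-\vartheta}\le\frac{\zeta\tau}{32},\qquad\|y_0\|^2=\frac{\zeta\tau u}4+\nu^2\epsilon^2T_0^2\le\zeta\tau u,\qquad\frac{\epsilon^2}\sigma\le u.$$

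The first inequality gives $u_j\ge u/2$ for $j\le D$.

We apply Lemma 2.1 to the triples $(y_j,u_j,g_j)$, $0\le j\le D$, and to $(0,0,0)$, which we index by $*$. For $j\ne l$,

$$E_{jl}=\frac{\langle p_j-p_{j+1},p_j-p_l\rangle}{s_j}\ge\frac{\|p_j\|^2}{s_j}\ge\nu^2\epsilon^2,\qquad\|g_j-g_l\|^2\le\frac{8\nu^2\epsilon^2}{\beta^2}.$$

Also $E_{j*}\ge u$, $E_{*j}\ge u/2$ and $\|g_j\|^2\le u$. Hence there is a convex $(4/\beta^2)$-smooth interpolant $\Phi_0$. It is nonnegative, since its value and gradient vanish at $0$. For a constant $M$ chosen below, let

$$\Phi(y)=\Phi_0(y)+M\sum_{j=1}^{D}\big(\langle e_{j+1},y\rangle-\|p_j\|\big)_+^2.$$

The added term is convex and $2M$-smooth, and it vanishes at $0$ and at $y_0,\dots,y_D$.

Put $\Lambda'=\max\{\Lambda\zeta/16,\,2/(1-\eta)\}$. We show by induction that

$$x_{K+j}=(0,y_j),\qquad t_{K+j-1}=s_{j-1},\qquad S^1_{K+j}\le\Lambda'\epsilon^2T_j^2.$$

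This holds for $j=0$. Suppose that it holds for some $j<D$. All objectives have gradient $(0,g_j)$ at $x_{K+j}$, so the trial points are $(0,y_j-tg_j)$. The trial $t=s_j$ passes, because $u_j-u_{j+1}=\epsilon^2s_j\ge\sigma s_j\|g_j\|^2$.

Any larger trial satisfies $t>T_j\ge1$ and $t\ge s_j/\beta$. For such $t$, the added term in $\Phi$ and the convexity of the remaining terms give

$$B^1\ge M\|p_{j+1}\|^2(t/s_j-1)^2\ge M\nu^2\vartheta^2(1-\beta)^2\epsilon^2t^2.$$

For $i=1$, the right side of (3.5) is at most $(\Lambda'+1/\sigma)\epsilon^2t^2$. Choosing $M$ with $M\nu^2\vartheta^2(1-\beta)^2>\Lambda'+1/\sigma$ makes all these trials fail. Thus $t_{K+j}=s_j$. Finally, by (3.4),

$$S^1_{K+j+1}\le\eta(\Lambda'+1)\epsilon^2T_j^2\le\Lambda'\vartheta^2\epsilon^2T_j^2\le\Lambda'\epsilon^2T_{j+1}^2.\qquad\square$$

For $\max\{\eta,1/\rho\}<q<1$, put $G(q)=q(1-q)/(q-\eta)$ and consider the conditions

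$$\text{(a)}\ \ G(q)>\sigma(1+\rho q),\qquad\qquad\text{(b)}\ \ G(q)>1.$$

As $q$ decreases to its lower endpoint, $G(q)$ tends to $(\rho-1)/(\rho(1-\rho\eta))$ if $\rho\eta<1$, and to $+\infty$ otherwise. So if (1.3) fails with $\bar\sigma=\sigma$, some $q$ satisfies (a). If it fails with $\bar\sigma=1/2$, some $q$ satisfies (b). The next theorem therefore shows that (1.3) is necessary, for unconstrained as well as for constrained problems.

**Theorem 4.2.** *Let $m=1$, let $q$ satisfy (a) or (b), and put $p=\log(1/q)/\log\rho<1$. There are constants $L,R,c>0$ with the following properties.*

*(i) For every $N\ge1$, there is a finite-dimensional problem with a convex $L$-smooth objective $f\ge0=f(0)$, and a starting point with $\|x_0\|\le R$, such that*

$$\min_{0\le k\le N}f(x_k)\ge cN^{-p}.$$

*(ii) There is a problem in $\ell^2$ with a convex $L$-smooth objective $f\ge0=f(0)$, and a starting point, for which $\|x_k\|\to\infty$.*

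*In case (a), these problems are unconstrained. In case (b), the constraints only require some coordinates to be nonnegative.*

*Proof.* Choose $\theta\in(1,2]$ and $\zeta\in(0,\theta]$ such that

$$\Gamma:=\theta-\zeta+\sigma\zeta(1+\rho q)<G(q),\qquad\theta-(1-\sigma)\zeta<1.$$

In case (a), take $\zeta=\theta$ close to $1$. In case (b), take $\zeta$ small and then $\theta$ close to $1$.

*The values.* Put $u_0=U\ge1$ and $u_k=q^k$ for $k\ge1$. Let $C_0=U$ and $C_{k+1}=\omega_kC_k+(1-\omega_k)u_{k+1}$. We claim that, for large $U$,

$$\big(\theta-(1-\sigma)\zeta\big)u_k+(1+\sigma\zeta\rho)u_{k+1}\le C_k\quad\text{for all }k. \tag{4.1}$$

For $k=0$, this follows from $\theta-(1-\sigma)\zeta<1$. For $k\ge1$, it reads $C_k\ge(q+\Gamma)q^k$. If $\eta=0$, it holds because $\Gamma<1-q$.

If $\eta>0$, choose $k_0\ge1$ with $\Gamma(q-\omega_k)\le q(1-q)$ for $k\ge k_0$. Since $C_k\ge\omega_0^kU$, a large $U$ settles all $k\le k_0$. For $k\ge k_0$, induction gives

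$$C_{k+1}\ge(q+\omega_k\Gamma)q^k\ge(q+\Gamma)q^{k+1}.$$

This proves (4.1). Also, the slack $S_k=C_k-u_k$ satisfies $S_{k+1}\le\eta(S_k+Uq^k)$. Hence $S_k\le\Lambda q^k$ with $\Lambda=U/(q-\eta)$.

*The function.* Take $c_0,\tau_0$ from Lemma 4.1 for these $\Lambda$ and $\zeta$. Let $K$ be the least positive integer with $\rho^K\ge\max\{\tau_0,N/c_0\}$, and apply that lemma with $u=q^K$ and $\tau=\rho^K$.

We work in $\mathbb R^K\times\mathbb R^{D+3}$, with coordinate vectors $e_0,\dots,e_{K-1}$ in the first factor. In case (b), these $K$ coordinates are constrained to be nonnegative. Put $x_K=(0,y_0)$ and, for $k<K$,

$$t_k=\rho^k,\qquad x_k=\sqrt{\zeta t_ku_k}\,e_k,\qquad g_k=\frac1{t_k}\Big(\frac\theta\zeta x_k-x_{k+1}\Big).$$

Consider the triples $(x_k,u_k,g_k)$, $k<K$, together with zero values and zero gradients at the origin and at every $(0,y_j)$. All the points have nonnegative coordinates. Any two distinct triples of this family, indexed by $j$ and $l$, satisfy

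$$\langle g_j,x_j\rangle=\theta u_j,\qquad\langle g_j,x_l\rangle\le0,\qquad\|g_j\|^2\le(\theta^2/\zeta+\zeta\rho)u_j.$$

Consequently,

$$E_{jl}\ge(\theta-1)(u_j+u_l),\qquad\|g_j-g_l\|^2\le2(\theta^2/\zeta+\zeta\rho)(u_j+u_l).$$

Lemma 2.1 gives a convex interpolant $\Psi\ge0$ whose smoothness constant does not depend on $K$. Let $f(x',y)=\Psi(x',y)+\Phi(y)$.

*The run.* For $k<K$, we have $x_k-t_kg_k=x_{k+1}-(\theta/\zeta-1)x_k$. In both cases, the projection of this point onto $C$ is $x_{k+1}$. The test (3.2) at $t_k$ reads

$$u_{k+1}+\big(\theta-(1-\sigma)\zeta\big)u_k+\sigma\|x_{k+1}\|^2/t_k\le C_k.$$

It follows from (4.1), since $\|x_{k+1}\|^2/t_k\le\zeta\rho u_{k+1}$. So every first trial is accepted until $x_K$ is reached. Lemma 4.1 then shows that $f(x_k)\ge q^K/2$ for all $k\le K+N$. Since $q^K=(\rho^K)^{-p}$, $\rho^K=O(N)$ and $\|x_0\|^2=\zeta U$, assertion (i) follows.

For (ii), use the same triples for all $k\ge0$ in $\ell^2$, together with $(0,0,0)$, and let $f=\Psi$. Every first trial is accepted, and $\|x_k\|^2=\zeta(\rho q)^k\to\infty$. □

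**Remark 4.1.** Taking equal objectives extends Theorem 4.2 to every $m$ and to both rules. For constrained problems with $\sigma>1/2$, which is the parameter range of [6], condition (1.3) becomes $\rho^2\eta\le1$.

**Remark 4.2.** For monotone Armijo backtracking with doubling, we have $\eta=0$ and $\rho=2$, so (1.3) becomes $\sigma\ge1/4$. For $\sigma<1/4$, Theorems 4.1 and 4.2 place the worst-case exponent between

$$\frac{2\sigma}{1-2\sigma}\qquad\text{and}\qquad\log_2\frac{1+2\sigma}{1-\sigma}.$$

Thus the exponent is of order $\sigma$. For $\sigma=10^{-4}$, the worst-case iteration count lies between the orders $\varepsilon^{-2300}$ and $\varepsilon^{-4999}$.

### 4.3. The componentwise rule

Under the componentwise rule, an objective can accumulate a large slack while another one determines the direction. By exchanging these roles, all objectives can come to hold a large slack at the same time. The next two theorems use this mechanism.

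**Theorem 4.3.** *Let $\eta\in(0,1)$, and let $\rho>1$, $\sigma$ and $\beta$ be arbitrary. There are two convex functions on $\mathbb R^2$ with Lipschitz gradients, compact level sets and a common minimizer, and a starting point, for which Algorithm 3.1 with $C=\mathbb R^2$ and the componentwise rule has two distinct cluster points.*

*Proof.* Choose $\epsilon\in(0,1/2]$ with $\omega_0^\epsilon\rho^{1/4}\ge1$, and then $\mu\in(0,1)$ with $\mu^4\rho^\epsilon>1$. In particular, $\mu^2\rho^{1/4}>1$. Put

$$\xi=\min\{(1-\mu)/2,\ \omega_0/4,\ 1-\sigma\}.$$

For $i\in\{1,2\}$, let $\pi_i(0)=0$. For $2^j\le k<2^{j+1}$, let $\pi_i(k)=k$ if $i\equiv j\pmod2$, and $\pi_i(k)=2^j$ otherwise. Each $\pi_i$ is nondecreasing, and $\max_i\pi_i(k)=k$. Define

$$t_k=\rho^k,\qquad b_k=\mu^k,\qquad w_k^i=(1-\mu)\mu^k\rho^{-\pi_i(k)},$$

$$\gamma_k^i=w_k^i(b_k-b_{k+1})=(1-\mu)^2\mu^{2k}\rho^{-\pi_i(k)}.$$

For signs $a_k\in\{-1,1\}$ to be chosen later, put

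$$x_k=(a_k,b_k),\qquad u_k^i=(1-\xi)\sum_{r\ge k}\gamma_r^i,\qquad g_k^i=\Big(\frac{a_k-a_{k+1}}{t_k},\,w_k^i\Big).$$

*Interpolation.* Fix $i$ and omit it from the notation. The first coordinate contributes $(a_k-a_{k+1})(a_k-a_l)/t_k\ge0$ to $E_{kl}$. Since $w_{r+1}\le\mu w_r$ and $1-\xi-\mu\ge\xi$, we obtain

$$E_{kl}\ge\sum_{r=k}^{l-1}\big(w_k-(1-\xi)w_r\big)(b_r-b_{r+1})\ge\xi\gamma_k\qquad(l>k),$$

$$E_{kl}\ge\sum_{r=l}^{k-1}\big((1-\xi)w_r-w_k\big)(b_r-b_{r+1})\ge\xi\gamma_l\qquad(l<k).$$

With $r=\min\{k,l\}$, the inequality $\mu^2\rho>1$ gives

$$\|g_k-g_l\|^2\le16\rho^{-2r}+w_r^2\le\big(16(1-\mu)^{-2}+1\big)\gamma_r.$$

Hence Lemma 2.1 provides smooth convex interpolants $f_1,f_2$ for every choice of signs.

The two gradients at $x_k$ have the same first coordinate, and $\min_iw_k^i=(b_k-b_{k+1})/t_k>0$. So the element of least norm in their convex hull is $(x_k-x_{k+1})/t_k$, and $x_k(t_k)=x_{k+1}$.

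*Acceptance.* For the step from $x_k$ to $x_{k+1}$,

$$B^i=\xi\gamma_k^i+(a_k-a_{k+1})^2/t_k.$$

The slacks given by (3.4) do not depend on the signs, and

$$S_k^i\ge\omega_0^{k-r}(1-\xi)\gamma_r^i\qquad(r<k). \tag{4.2}$$

For $k\ge1$, taking $r=k-1$ gives $\xi\gamma_k^i\le S_k^i/2$. Thus (3.5) holds if $a_{k+1}=a_k$. It also holds for a change of sign, provided that $t_kS_k^i\ge8$ for both $i$. For $k=0$ and $a_1=a_0$, it holds because $\xi\le1-\sigma$.

For $j\ge2$, let $J=2^j$ and $k_j=J+\lceil\epsilon J\rceil<2J$. Apply (4.2) at $k=k_j$, with $r=k_j-1$ if $i\not\equiv j$, and with $r=J-1$ if $i\equiv j\pmod 2$. Then $\pi_i(r)$ equals $J$ and $J/2$, respectively. For some constant $c>0$, we obtain in the two cases

$$t_{k_j}S_{k_j}^i\ge c(\mu^4\rho^\epsilon)^J\qquad\text{and}\qquad t_{k_j}S_{k_j}^i\ge c(\omega_0^\epsilon\mu^2\rho^{1/2})^J.$$

Both bounds tend to infinity. We may therefore change the sign at $k_j$ for all large $j$, and nowhere else. Every first trial is then accepted, and $(\pm1,0)$ are cluster points.

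Both points minimize both objectives, because $g_k^i\to0$. Adding the squared distance to $[-1,1]^2$ to each objective makes the level sets compact without changing the run. □

Assumption (A1) holds in this example, so the cap on the stepsizes in the convergence theorem of [6] cannot be replaced by any growth factor $\rho>1$. We now determine the loss in the rate.

**Theorem 4.4.** *Let $m\ge2$ and $\eta\in(0,1)$, use the componentwise rule, and define $\alpha$ and $p_m$ by (1.4).*

*(i) Suppose that $(\rho-1)(1+2\bar\sigma\rho)\le2\bar\sigma\rho(1-\eta)$ and that $z\in C$ minimizes every $f_i$ on $C$. Put $H=\max_i(f_i(x_0)-f_i(z))$. Then, for $k\ge1$,*

$$\min_i\big(f_i(x_k)-f_i(z)\big)\le H^{1-p_m}\left(\frac{\|x_0-z\|^2+2A_0H}{2kt_{\min}}\right)^{p_m}.$$

*(ii) For arbitrary $\rho>1$, $\sigma$ and $\beta$, there are $L,c>0$ with the following property. For every sufficiently large $N$, there is an unconstrained finite-dimensional problem with convex $L$-smooth objectives $f_i\ge0=f_i(0)$ and $\|x_0\|=1$ such that $\min_if_i(x_N)\ge cN^{-p_m}$.*

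*Proof of (i).* The hypothesis says that $\kappa(1)\le1$. It implies $\rho<2-\eta<1/\eta$, so $\alpha<1$.

Use Proposition 3.1 with $w=F(z)$ and $\lambda=1$. Write $h_k=C_k-F(z)$ and $u_k=F(x_k)-F(z)\succeq0$. It suffices to consider indices with $\psi_k>0$.

For a positive vector $h$, let $\Pi(h)$ be the product of its $m-1$ largest entries. This function is nondecreasing in each entry. Put $\varrho_0=1$ and $\varrho_k=\Pi(h_{k-1})/\Pi(h_k)\ge1$ for $k\ge1$.

Fix $i$ and $k\ge1$, and replace the $i$th entry of $h_{k-1}$ by $\max\{h_k^i,\psi_{k-1}\}$. The resulting vector $\tilde h$ still has minimum $\psi_{k-1}$, and $\tilde h\succeq h_k$. Hence $\Pi(h_k)\le\Pi(\tilde h)=\Pi(h_{k-1})\tilde h^i/h_{k-1}^i$, which gives

$$h_{k-1}^i\le\varrho_k\tilde h^i\le\varrho_k(h_k^i+\delta_{k-1}).$$

Since $\omega_{k-1}\le\eta$ and $u_k\preceq h_{k-1}$, we also have $(1-\eta)u_k^i\ge h_k^i-\eta h_{k-1}^i$. If $\eta\varrho_k\le1$, it follows that

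$$(1-\eta)\phi_k\ge(1-\eta\varrho_k)\psi_k-\delta_{k-1}.$$

If $\eta\varrho_k>1$, we simply use $\phi_k\ge0$. In both cases, and also for $k=0$, (3.8) holds with

$$\chi_k=\min\Big\{1,\frac{\varrho_k-1}{1/\eta-1}\Big\}.$$

The function $\varrho\mapsto\varrho^\alpha$ is concave and increasing, with values $1$ at $1$ and $\rho$ at $1/\eta$. Therefore $1+(\rho-1)\chi_k\le\varrho_k^\alpha$. By (3.9) and (3.7),

$$V_{k+1}\le V_k+2(\rho-1)\chi_kA_k\psi_k\le\varrho_k^\alpha V_k.$$

Multiplying these inequalities yields $2A_k\psi_k\le V_0(H/\psi_k)^{(m-1)\alpha}$, and the estimate follows. □

*Proof of (ii).* The run will have $m$ stages, followed by the slow phase of Lemma 4.1. Objective $s$ determines the direction during stage $s$.

*The points.* Put

$$c_1=\frac{\omega_0(\rho-1)}{2\rho^2},\qquad\xi=\frac{c_1}6,\qquad r_s=\xi^{s-1}.$$

For integers $J,n\ge3$, let $K_0=0$ and $K_s=J+(s-1)n$ for $1\le s\le m$. Put $t_k=\rho^k$ for $k<K_m$, and $\tau_s=t_{K_s-1}$. In stage $s$, define

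$$x_{K_{s-1}}=r_se_s,\qquad x_{k+1}=x_k-t_kw_se_s\quad(K_{s-1}\le k\le K_s-2),$$

where $w_s$ is chosen so that $z_s:=x_{K_s-1}=-\xi r_se_s$. The stepsizes used here sum to a number in $[\tau_s/\rho,\tau_s/(\rho-1)]$. Together with $\xi\le\rho-1$, this gives

$$\frac{(\rho-1)r_s}{\tau_s}\le w_s\le\frac{2\rho r_s}{\tau_s},\qquad\frac{\|z_s\|^2}{\tau_s}\le\xi r_sw_s. \tag{4.3}$$

Thus the step into $z_s$ has length at least $(\rho-1)r_s/\rho$, and the preceding step has length at least $(\rho-1)r_s/\rho^2$. In particular, every point of stage $s$ before $z_s$ has $e_s$-coordinate at least $\xi r_s$.

The number $w_1$ depends only on $J$ and is of order $\rho^{-J}$. Let $n$ be the largest integer with $(1-\eta)\eta^n\ge w_1$. Then $n=\alpha J+O(1)$. For large $J$, we have $n\ge3$ and $w_s\le w_1\le1$.

Apply Lemma 4.1 with

$$u=\xi^mw_1,\qquad\tau=\rho\tau_m,\qquad\zeta=1/\rho,\qquad\Lambda=\xi^{-m}.$$

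We work in $\mathbb R^m\times\mathbb R^{D+3}$, with $e_1,\dots,e_m$ in the first factor, and put $x_{K_m}=(0,y_0)$.

*The functions.* Let $\varphi_s(b)=\int_0^b\min\{1,v_+/(\xi r_s)\}\,dv$. Let $W_s^i$ equal $w_1$, $w_s$ or $1$ according as $i<s$, $i=s$ or $i>s$. For $x=(x',y)$, define

$$f_i(x)=\sum_{s=1}^mW_s^i\varphi_s(\langle e_s,x\rangle)+\sum_{s=1}^m\frac{\big(\langle z_s-x_{K_s},x\rangle-\|z_s\|^2/2\big)_+^2}{\tau_s\|z_s\|^2}+\Phi(y).$$

These functions are convex and nonnegative, and they vanish at $0$. Since $\|y_0\|^2\le\tau_mu\le\tau_m$, their smoothness constants are bounded independently of $J$.

At $z_s$, the $s$th term of the second sum has value $\|z_s\|^2/(4\tau_s)$ and gradient $(z_s-x_{K_s})/\tau_s$. This term vanishes at all other prescribed points, including the $(0,y_j)$. Indeed, $\langle z_s-x_{K_s},x\rangle\le0$ at these points, except for the value $\xi\|z_s\|^2\le\|z_s\|^2/2$ at $z_{s+1}$.

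So all objectives have the same gradient at $z_s$. At the earlier points of stage $s$, their gradients are $W_s^ie_s$, and $\min_iW_s^i=w_s$. Therefore $x_k(t_k)=x_{k+1}$ for all $k<K_m$.

*Acceptance.* We show by induction on $s$ that all these steps pass and that

$$S^i_{K_s-1}\ge c_1r_s\max\{W_s^i,w_1\}\quad\text{for every }i. \tag{4.4}$$

Before the step into $z_s$, every step of stage $s$ has $B^i=0$ and decreases $f_i$. By (3.4), the last of these steps leaves a slack of at least $c_1r_sW_s^i$. For the step into $z_s$, (4.3) gives

$$B^i=\tfrac32\xi r_sW_s^i+\frac{\|z_s\|^2}{4\tau_s}\le2\xi r_sW_s^i.$$

So this step passes, and it decreases $f_i$ by at least $(\rho-1)r_sW_s^i/(2\rho)$. Hence $S^i_{K_s-1}\ge c_1r_sW_s^i$. This proves (4.4) except when $i=s\ge2$.

Whenever (4.4) holds, the step out of $z_s$ satisfies

$$B^i\le f_i(x_{K_s})+\frac{\|z_s\|^2+\|x_{K_s}\|^2}{\tau_s}\le3\xi r_s\max\{W_s^i,w_1\}\le\tfrac12S^i_{K_s-1}. \tag{4.5}$$

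Here we used (4.3), together with $\|x_{K_s}\|=\|z_s\|$ and $W_{s+1}^i\le\max\{W_s^i,w_1\}$ for $s<m$, and $\|x_{K_m}\|^2/\tau_m\le u=\xi r_mw_1$ for $s=m$. So this step passes, and it raises $f_i$ by at most half of its slack.

Now let $i=s\ge2$. By the induction hypothesis, objective $s$ has slack at least $c_1r_{s-1}$ at $z_{s-1}$. There are $n$ steps from $z_{s-1}$ to $z_s$. The first obeys (4.5), and the others decrease $f_s$. By (3.3) and (3.4),

$$S^s_{K_s-1}\ge\tfrac12(1-\eta)\eta^nc_1r_{s-1}\ge c_1r_sw_1.$$

This completes the induction.

*The rate.* We have $S^1_{K_m}\le C_0^1\le w_1=\Lambda u$. Lemma 4.1 therefore gives $\min_if_i(x_k)\ge u/2$ for $K_m\le k\le K_m+c_0\tau$. Up to constant factors, $u$ equals $\rho^{-J}$ and $\tau$ equals $\rho^{J(1+(m-1)\alpha)}$. Hence $u$ is of order $\tau^{-p_m}$.

Given a large $N$, take the least $J$ with $c_0\tau\ge N$. Then $\tau=O(N)$ and $K_m=O(\log N)$, so $K_m\le N\le K_m+c_0\tau$. The assertion follows. □

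**Remark 4.3.** Without constraints, (3.2) implies the nonmonotone Armijo test $F(y)\preceq C_k+\sigma JF(x_k)(y-x_k)$ of [4, 5], and the two tests agree where all gradients coincide. In our examples, trials are rejected only at such points. Hence Theorem 4.2 in case (a), Theorem 4.3 and Theorem 4.4(ii) also hold for that test.

## 5. Conclusion

For smooth convex problems, condition (1.3) describes exactly when uncapped backtracking keeps the dimension-free $O(1/k)$ rate, both for one objective and under the common slack rule. With componentwise averaging, positive memory and at least two objectives, every growth factor can destroy convergence of the iterates and slow down the last iterate. Under (1.3) and (A1), sharing the smallest slack removes both defects and needs no additional function evaluations.

Three questions are not settled here. Above the threshold, our upper and lower exponents for the common slack rule do not coincide. The lower bounds on rates use a dimension that grows with the number of iterations, so the rates in a fixed dimension remain to be found. Finally, Theorem 4.4(i) requires a common minimizer, and without one the worst-case exponent of the componentwise rule may be smaller than $p_m$.
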